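# Which Classes Does a Model Learn When Deferral Has a Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained jointly with a deferral rule is meant to spend its capacity where the expert is weak. Narasimhan et al. (2022) observed that the standard joint losses underfit once each query carries a fixed cost $c_0>0$. We ask *which* classes are lost. For $L$ classes and a $d$-dimensional embedding, we obtain three answers, all valid with unlimited data. First, the trained system defers almost every input unless $d$ is of order $Lc_0$, up to logarithmic factors. Raising the expert's price can thus drive the deferral rate from near zero to near one. Second, every local minimum favours classes according to an explicit priority. For the original cost-sensitive softmax loss, the priority points the wrong way: every global minimum merges *all* classes outside a sufficiently large speciality of the expert, however slight the specialisation. Third, for $c_0\ge0.52$, the one-versus-all loss merges all but $O(d)$ classes even on perfectly symmetric data. Post-hoc threshold correction solves the same tasks with $d=2$.

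## 1 Introduction

In *learning to defer* (*L2D*) [1], a base model may pass an input to an expert instead of classifying it. The two decisions are commonly learned together, using the cost-sensitive softmax loss of Mozannar and Sontag [2] or the one-versus-all loss of Verma and Nalisnick [3]. The case for joint training is *complementarity*: a small model can neglect what the expert already does well [2, 4].

Narasimhan et al. [5] found that a fixed query cost $c_0>0$ makes these losses apply heavy label smoothing, and that training accuracy then falls. They attributed this to small probability margins, which are hard to learn from a finite sample, and proposed post-hoc estimators as a remedy.

Low base accuracy need not be a defect, however. A model that gave up only the classes on which the expert excels would be doing what was intended. So which classes does the model give up? We answer this for models whose capacity is limited by the width $d$ of their embedding. Our contributions are:

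(i) we show that the width needed to avoid deferring nearly everything is of order $Lc_0$, up to logarithmic factors (§3, Theorem 2, Proposition 3);

(ii) we identify which classes are abandoned at every local minimum, and show that the loss of [2] abandons those on which the expert is *weakest* (§4.1, Theorems 4 and 5);

(iii) we show that at high costs, the one-versus-all loss abandons almost every class even when nothing distinguishes the classes (§4.2, Theorem 6).

All proofs are in Appendix A.

## 2 Background and Notation

### 2.1 Learning to Defer

Let $(x,y)$ be a random example with $y\in[L]$ and class priors $\pi_j=\mathbb P(y=j)$. A possibly randomised expert errs with probability $\epsilon(x)$ given $x$, and charges $c_0\in(0,1]$ per query. The *utilities* of predicting $j$ and of deferring are
$$t_j(x)=\mathbb P(y=j\mid x),\qquad t_\perp(x)=1-c_0-\epsilon(x).$$

A scorer $f$ has logits $f_1,\dots,f_L,f_\perp$. Its *base classifier* picks the largest label logit, breaking ties in a fixed order. The system defers unless that logit exceeds $f_\perp(x)$. The deferral risk $R_{\rm def}(f)$ is the expectation of $1-t_k(x)$, where $k$ is the chosen action.

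We say that $f$ has *width* $d\ge1$ if
$$f_j(x)=\langle \Phi(x),w_j\rangle+b_j\quad (j\in[L]),\qquad \Phi(x),w_j\in\mathbb R^d .$$
The embedding $\Phi$ and the defer logit $f_\perp$ may be any functions of $x$.

### 2.2 Losses for Learning to Defer

Let $\bar p$ be the softmax of all $L+1$ logits, and let $k$ range over $[L]\cup\{\perp\}$. We study three losses, whose expectations given $x$ are
$$
\begin{aligned}
\texttt{CSS}:&\quad -\textstyle\sum_k (c_0+t_k)\log\bar p_k,\\
\texttt{TCSS}:&\quad -\textstyle\sum_k (c_0\,\epsilon(x)+t_k)\log\bar p_k,\\
\texttt{OvA}:&\quad \textstyle\sum_k\big[(c_0+t_k)\log(1+e^{-f_k})+(1-t_k)\log(1+e^{f_k})\big].
\end{aligned}
$$
Here `CSS` is Equation (8) of [5], and `OvA` is their Equation (10) with the logistic loss. `TCSS` is the original, tighter loss of [2], which uses a sample-dependent bound on the costs. We write $R(f)$ for the population risk of the loss in question.

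The three losses have a common form. Put $q=c_0/(1+c_0)$.

**Lemma 1.** *Up to a term independent of $f$, each conditional risk equals*
$$\textstyle\sum_k\big[\kappa(x)\,\psi(v_k)-t_kv_k\big],\tag{1}$$
*with the following choices.*

| Loss | $\kappa(x)$ | $\psi(v)$ | $v_k$ |
|---|---|---|---|
| `CSS` | $c_0$ | $e^v-1-v$ | $f_k+a$, where $a\in\mathbb R$ minimises (1) |
| `TCSS` | $c_0\epsilon(x)$ | $e^v-1-v$ | as for `CSS` |
| `OvA` | $q$ | $\frac{\log(1-q+qe^v)-qv}{q(1-q)}$ | $f_k-\log c_0$ |

We assume $\kappa_0:=\inf_x\kappa(x)>0$, and write $\Gamma=2\log(2/\kappa_0)>1$. Note that $\kappa_0$ is of order $c_0$, provided for `TCSS` that the expert's error rate is bounded below.

### 2.3 Post-hoc Threshold Correction

The threshold correction of [5] fits label probabilities $p$ by ordinary cross-entropy. It predicts whenever $1-\max_jp_j(x)<c_0+\hat\epsilon(x)$, where $\hat\epsilon\ge0$ estimates $\epsilon$.

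If $y$ is a function of $x$, width two suffices for this method. Take distinct unit vectors $w_j\in\mathbb R^2$ and $\Phi(x)=\lambda w_y$. The cross-entropy tends to zero as $\lambda\to\infty$. Along any minimising sequence we therefore have $p_y(x)\to1$ in probability, and so $R_{\rm def}\to0$.

## 3 The Width Needed by Joint Losses

Call a scorer *label-blind* if all its label logits are equal, and let $R_{\rm blind}$ be the infimum of $R$ over such scorers. A minimiser of any width has risk at most $R_{\rm blind}$. This weak property is already enough to force deferral.

**Theorem 2.** *Take any distribution and any of the three losses. If $f$ has width $d$ and $R(f)\le R_{\rm blind}+\xi$, then for every $\gamma\in(0,1]$,*
$$
\mathbb P\big(f\text{ does not defer, and }t_\perp(x)\ge\gamma\big)\le\frac{16}{\gamma^2}\left(\xi+\frac{96\,\Gamma\,(d+2)\max_j\pi_j}{\kappa_0}\right).
$$

Intuitively, when classes are balanced and $d\Gamma\ll L\kappa_0$, the system acts as though its base classifier were always wrong. Up to logarithmic factors, this is the correct scale.

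**Proposition 3.** *Suppose $y$ is a function of $x$ and $t_\perp\ge0$. Let $\zeta\in(0,1]$ and*
$$d\ge(1+Lc_0/\zeta)\log^2\big(2/(\kappa_0\zeta)\big).$$
*Then every width-$d$ scorer whose risk is within $\zeta$ of the width-$d$ infimum has $R_{\rm def}\le\sqrt{40\zeta}$.*

**A higher price can increase demand.** If one minimises $R_{\rm def}$ itself over a fixed model class, the deferral rate is non-increasing in $c_0$. (Add the optimality inequalities at two prices.) The joint losses can reverse this completely. Take balanced deterministic labels, $\epsilon(x)=1/4$ and $d=\lceil\sqrt L\rceil$, and let $L\to\infty$. For asymptotically optimal scorers, the deferral rate tends to $0$ at price $c_0=1/L$ by Proposition 3. It tends to $1$ at price $c_0=1/4$ by Theorem 2. Excess deferral at high costs was observed empirically in [5, Appendix M].

## 4 The Classes That Are Abandoned

Theorem 2 leaves open that the base classifier is accurate but under-confident, in which case a new threshold would repair it. We now show that the classifier itself fails.

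Consider the easiest task, where $x=y\in[L]$. Class $i$ has a free embedding $h_i\in\mathbb R^d$, expert error rate $\epsilon_i$, and coefficient $\kappa_i=\kappa(i)$. Put $n_i=L\pi_i$. By Lemma 1, the defer logits decouple, and the label logits minimise
$$
\mathcal L=\sum_{i=1}^L n_i\Big[\kappa_i\sum_{j=1}^L\psi(v_{ij})-v_{ii}\Big],\qquad v_{ij}=\langle h_i,w_j\rangle+a_i+b_j. \tag{2}
$$
The offsets $a_i$ are free for the softmax losses and zero for `OvA`. A local or global minimiser of $R$ yields one of $\mathcal L$. We assume $n_i\in[1/2,2]$, and write $\rho=\max_i\kappa_i/\kappa_0$.

For the softmax losses, global minimisers of (2) exist, since $\mathcal L$ is coercive on the closed set of feasible matrices $v$. For `OvA`, the optimal true-label logit can be infinite. We therefore allow any common value $\kappa_i=\kappa_0\in[q,2q]$. The value $q$ gives the loss itself. Any larger value, however close, lowers the true label's utility from $1$ to $q/\kappa_0$ and restores coercivity.

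Two classes are *merged* if their rows of $v$ coincide and their columns of $v$ coincide. The base classifier is correct on at most one class of a merged group.

### 4.1 Classes Are Ranked by Priority

Define the *priority* of class $i$ as
$$\omega_i=\pi_i/\kappa_i .$$
For `CSS` and `OvA` this is proportional to $\pi_i$. For `TCSS` it is proportional to $\pi_i/\epsilon_i$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1]$, and suppose*
$$K:=\left\lceil \frac{C\rho\,\Gamma d}{\kappa_0\delta^2}\right\rceil<L .$$
*Call class $i$* low *if $(1+\delta)\omega_i$ is at most the $(K+1)$-th largest priority. At every local minimiser of (2), there is a set $H$ of at most $K$ classes such that any distinct low classes $y,y'\notin H$ with $\kappa_y=\kappa_{y'}$ satisfy:*

*(a) the base classifier misclassifies at least one of them;*

*(b) if also $\pi_y=\pi_{y'}$, they are merged.*

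For `CSS` and `OvA`, all $\kappa_i$ are equal, so at most $K+1$ low classes are classified correctly. For example, if $K+1$ classes are just $1\%$ more frequent than the rest, every local minimum has accuracy $O\big(d\log(2/c_0)/(Lc_0)\big)$.

For `TCSS`, the expert supplies the asymmetry. Learning class $i$ reduces $R_{\rm def}$ by $\pi_i\min\{1,c_0+\epsilon_i\}$, which grows with $\epsilon_i$. Yet the priority of class $i$ falls with $\epsilon_i$. At a global minimum, there are no exceptional classes.

**Theorem 5.** *Fix $c_0$ and $0<\epsilon_{\rm in}<\epsilon_{\rm out}<1-c_0$. There is a constant $C'$, depending only on these numbers, for which the following holds. Let the classes be balanced, and let the expert err with probability $\epsilon_{\rm in}$ on a set $S$ of classes and $\epsilon_{\rm out}$ elsewhere. If $|S|\ge C'd$, then every global minimiser of `TCSS` merges all classes outside $S$, and defers on all of them.*

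Thus, if the expert errs $10\%$ of the time on $S$ and $11\%$ elsewhere, the model makes no distinctions at all outside $S$. Its deferral risk is at least $(1-|S|/L)(c_0+\epsilon_{\rm out})$, while the Bayes risk is zero.

### 4.2 Symmetry Breaking for the One-Versus-All Loss

Both theorems use unequal priorities. At high costs, `OvA` abandons classes even when all priorities are equal.

**Theorem 6.** *For each $c_0\in[0.52,1]$, there are constants $C''$ and $\bar\kappa>q$ such that the following holds for all $L$, $d$ and $\kappa_0\in[q,\bar\kappa]$. With balanced classes, every global minimiser of (2) for `OvA` merges all but $C''d$ classes into one group. Its base accuracy is at most $(C''d+1)/L$.*

Intuitively, the loss gains more by spending a whole coordinate on one class than by using that coordinate to separate many classes slightly.

### 4.3 Discussion and Extensions

**Relation to existing work.** Narasimhan et al. [5, §3.1] remark that the loss of [2] should still underfit where the expert is wrong. Theorem 5 shows that *relative* weakness is what matters, and that its effect is total. Later work designs losses without label smoothing [6], and studies other failures that arise with several experts [7, 8]. To our knowledge, none of it describes the minimisers of a narrow model when $c_0>0$.

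Objective (2) is an unconstrained features model [9, 10]. The minority collapse of Fang et al. [10] is driven by norm constraints and a large imbalance. Ours needs no norm penalty, and occurs with arbitrarily small imbalance, or none. Analyses of label smoothing in this model [11, 12] obtain simplex solutions, which require $d\ge L-1$. Jiang et al. [13] treat smaller $d$ for the unsmoothed loss, where the classes remain separated.

**Comparison with the squared loss.** If $\psi$ were quadratic and the offsets absent, the Eckart–Young theorem would select the $d$ classes of highest priority; see [14, 15]. This suggests the definition of $\omega_i$. It does not prove Theorem 4, because the learned classes can have logits far outside the quadratic range. Our proof needs no description of those classes. Theorem 6 has no counterpart in that quadratic problem, where all rank-$d$ orthogonal projections tie on balanced data.

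## 5 Discussion and Future Work

Our results exhibit a form of underfitting that neither more data nor better optimisation can remove. This gives a further reason to keep $c_0$ out of the base model's loss, as post-hoc estimators do.

The results have limitations. The constants are large, so the bounds are vacuous at the sizes used in the experiments of [5], and we do not claim to explain those measurements quantitatively. Section 4 assumes a separate defer head and, for `TCSS`, compares classes with equal expert error rates. We do not claim that the threshold $0.52$ is optimal. We leave open the base accuracy on exactly balanced data for `CSS`, and for `OvA` at small costs, although Theorem 2 still governs their deferral rates.

## A Proofs

### A.1 Proof of Lemma 1, and Basic Inequalities

For the softmax losses we use the standard multinomial–Poisson transformation. Let $M=\sum_k(\kappa+t_k)$ and $Z=\sum_ke^{f_k}$. The minimum of (1) over $a$ occurs at $\kappa e^aZ=M$. Up to a constant, it equals
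$$M\log Z-\sum_k(\kappa+t_k)f_k=-\sum_k(\kappa+t_k)\log\bar p_k.$$
For `OvA`, the $k$-th term is $(1+c_0)\log(1+e^{f_k})-(c_0+t_k)f_k$. Substituting $f_k=v_k+\log c_0$ gives (1). ∎

In every case $\psi(0)=\psi'(0)=0$, $\psi''(0)=1$ and $|(\log\psi'')'|\le1$. Integrating gives
$$
e^{-|v|}\le\psi''(v)\le e^{|v|},\qquad \max\{|v|-1,\ \tfrac13\min(v^2,1)\}\le\psi(v)\le e^{|v|}-1-|v|. \tag{3}
$$

Let $\Psi=\kappa\psi$, with convex conjugate $\Psi^*$. For the softmax losses, $\Psi^*(1)=(1+\kappa)\log(1+1/\kappa)-1$. For `OvA` with $\kappa=q$, $\Psi^*(1)=\log(1/q)/(1-q)$. Hence, including for the range of $\kappa_0$ allowed in §4,
$$v-\kappa(x)\psi(v)\le\Gamma.\tag{4}$$

Put $D(v,t)=\Psi(v)-tv+\Psi^*(t)\ge0$. The following is a standard calibration argument (cf. [16]):
$$
0\le t'\le t\le1,\quad v'\ge v\quad\Longrightarrow\quad D(v,t)+D(v',t')\ge(t-t')^2/8. \tag{5}
$$
Indeed, let $\bar t=(t+t')/2$, and apply $\Psi(u)\ge\bar tu-\Psi^*(\bar t)$ at $u=v$ and $u=v'$. The sum is then at least $\Psi^*(t)+\Psi^*(t')-2\Psi^*(\bar t)$. On $(0,1)$, the second derivative of $\Psi^*$ is $1/(\kappa+t)\ge1/2$ for the softmax losses, and at least $2$ for `OvA`. This proves (5).

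### A.2 A Lemma on Subspaces

For $v\in\mathbb R^L$, let $T(v)=\sum_j\min(v_j^2,1)$. The next proof uses the subsampled leverage scores of Cohen et al. [17].

**Lemma 7.** *Let $V\subseteq\mathbb R^L$ be a subspace, and let $A\ge1$. There are $\tau_j\ge0$ with $\sum_j\tau_j\le8A\dim V$ such that, whenever $v\in V$, $\sigma\in(0,1]$ and $T(v)\le A\sigma$,*
$$\min(v_j^2/\sigma,1)\le\tau_j\quad\text{for all }j.$$

*Proof.* For $j\in J\subseteq[L]$, let $\ell_j(J)=\sup_{v\in V}v_j^2/\sum_{k\in J}v_k^2$, with $0/0=0$. These are the diagonal entries of the orthogonal projection onto the restriction of $V$ to $J$. Hence $\sum_{j\in J}\ell_j(J)\le\dim V$.

Include each index in $J$ independently with probability $p=1/(2A)$, and set $\tau_j=4\,\mathbb E\,\ell_j(J\cup\{j\})$. Then
$$p\sum_j\tau_j=4\,\mathbb E\sum_{j\in J}\ell_j(J)\le4\dim V.$$
By Markov's inequality, $\sum_{k\in J}\min(v_k^2,1)<\sigma$ with probability at least $1/2$. Since $\sigma\le1$, no term is truncated on this event. On it we therefore have
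$$\ell_j(J\cup\{j\})\ge \frac{v_j^2}{v_j^2+\sigma}\ge\tfrac12\min(v_j^2/\sigma,1).$$
Taking expectations finishes the proof. ∎

For a width-$d$ scorer, the vectors $(v_j(x))_{j\in[L]}$ lie in a subspace $V$ of dimension at most $d+2$. Taking $A=6/\kappa_0$ gives weights with $\sum_j\tau_j\le48(d+2)/\kappa_0$ such that
$$
v\in V,\quad \kappa_0\sum_j\psi(v_j)<2v_y\quad\Longrightarrow\quad\min(v_y,1)\le\tau_y. \tag{6}
$$
To see this, set $\sigma=\min(v_y,1)$ and $\tilde v=\sigma v/v_y$. Convexity gives $\kappa_0\sum_j\psi(\tilde v_j)\le2\sigma$, so $T(\tilde v)\le A\sigma$ by (3). Finally, $\tilde v_y^2/\sigma=\sigma$.

### A.3 Proof of Theorem 2

Write $Q(x)=\kappa(x)\sum_{j\in[L]}\psi(v_j(x))$ and $D_\perp(x)=D(v_\perp(x),t_\perp(x))$. We may upper bound $R_{\rm blind}$ by setting all label coordinates in (1) to zero and optimising $v_\perp$. The hypothesis therefore gives
$$\mathbb E[Q-v_y+D_\perp]\le\xi .$$

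We claim that, pointwise,
$$\min(Q/2,1)\le Q-v_y+2\Gamma\tau_y .$$
This is clear if $v_y\le Q/2$. Otherwise (6) gives $\min(Q/2,1)\le\min(v_y,1)\le\tau_y$. By (4), we also have $v_y-Q\le\min(v_y,\Gamma)\le\Gamma\tau_y$. Adding these proves the claim, and so
$$
\mathbb E\big[\min(Q/2,1)+D_\perp\big]\le\xi+96\,\Gamma(d+2)\max_j\pi_j/\kappa_0 .
$$

If the system does not defer, then $v_j>v_\perp$ for some label $j$. If also $t_\perp\ge\gamma$, then (5) with $t'=0$ gives $Q+D_\perp\ge\gamma^2/8$. On this event, $\min(Q/2,1)+D_\perp\ge\gamma^2/16$. Markov's inequality completes the proof. ∎

### A.4 Proof of Proposition 3

The excess surrogate risk over all scorers is $\mathbb E\sum_kD(v_k,t_k)$. Draw the $w_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Set $v_j=\lambda\langle w_y,w_j\rangle$, and choose $v_\perp$ optimally. For the softmax losses, optimising the offset afterwards can only lower the risk.

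Take $\lambda=\log(1+1/\kappa(x))$ for the softmax losses, and $\lambda=\log(1/(c_0\zeta))$ for `OvA`. Then $D(\lambda,1)\le2\zeta$ and $0\le\lambda\le\log(2/(\kappa_0\zeta))\le\sqrt d$.

By (3), $\psi(v)\le2(\cosh v-1)$. Thus, for $j\ne y$,
$$\mathbb E_w\psi(v_j)\le2\big(e^{\lambda^2/(2d)}-1\big)\le2\lambda^2/d.$$
Since $\kappa(x)\le c_0$, the wrong labels contribute at most $2\zeta$ in expectation. Some choice of weights therefore has excess risk at most $4\zeta$, and the scorer in the statement has excess risk at most $5\zeta$.

If that scorer chooses $k\ne y$, then $v_k\ge v_y$, and its conditional excess risk is at least $(1-t_k)^2/8$ by (5). Jensen's inequality gives $R_{\rm def}^2\le40\zeta$. ∎

### A.5 Proof of Theorem 4

Fix a local minimiser of (2) and $\alpha\in(0,1/10]$. Put $B=\Gamma/\kappa_0>1$. Call class $j$ *flat* if all entries in row $j$ and column $j$ of $v$ have absolute value at most $\alpha$. Call it *light* if, in addition, $|r_j|\le\alpha\|r\|_2$ for every $r$ in the row space of $v$.

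**Lemma 8.** *All but $C_0\rho dB/\alpha^2$ classes are light, for an absolute constant $C_0$.*

*Proof.* We may assume $L\ge800(d+2)B$, since otherwise the claim is trivial. Let
$$P_i=\sum_{j\ne i}\psi(v_{ij}),\qquad P'_j=\sum_{i\ne j}\psi(v_{ij}).$$

*Step 1: many rows and columns are bounded.* For fixed $w$, the objective is convex in the remaining parameters. Comparing with $v=0$ gives $\mathcal L\le0$. By (4), $\sum_iP_i=\sum_iP'_i\le2BL$. At least $L/2$ indices $o$ thus have $P_o+P'_o\le8B$.

Their rows have $T\le25B$. By Lemma 7 with $\sigma=1$, at most $200(d+2)B\le L/4$ of them have $|v_{oo}|>1$. Let $G$ be the set of the others, so that $|G|\ge L/4$. For $o\in G$ we have $\psi(v_{oo})\le1$, and the sum of $\psi$ over row $o$ or column $o$ is at most $9B$.

*Step 2: all rows and columns are bounded.* By convexity in $(h_i,a_i)$, replacing row $i$ by row $o$ cannot reduce $\mathcal L$. Average this over $o\in G$, and use $-v\le1+\psi(v)$:
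$$
\kappa_iP_i-\Gamma\le\kappa_i\sum_j\psi(v_{ij})-v_{ii}\le9\kappa_iB+2+4P'_i/L. \tag{7}
$$
The same comparison for column $i$, using convexity in $(w_i,b_i)$, gives
$$\tfrac12\kappa_0P'_i-2\Gamma\le18\rho\kappa_0B+2(2+4P_i/L).$$
As $\kappa_0L\ge32$, these imply $P_i\le12B+P'_i/2$ and $P'_i\le48\rho B+P_i/2$. Hence
$$P_i+P'_i\le120\rho B\quad\text{for every }i.\tag{8}$$

*Step 3: counting.* Every row and column now has $T\le361\rho B$. Apply Lemma 7 with $\sigma=1$ to the row space and to the column space. Only $O(\rho dB/\alpha^2)$ columns and rows can contain an entry exceeding $\alpha$ in absolute value. Finally, the leverage scores of the row space sum to at most $d+2$, so at most $(d+2)/\alpha^2$ of them exceed $\alpha^2$. ∎

The next lemma is the core of the argument. If two flat classes differ, their difference gives a direction of negative curvature at any light class of noticeably higher priority.

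**Lemma 9.** *Let $y\ne y'$ be flat with $\kappa_y=\kappa_{y'}$. Suppose some light class $k$ has $\omega_k>e^{10\alpha}\max(\omega_y,\omega_{y'})$. Then $y,y'$ satisfy (a) and (b) of Theorem 4.*

*Proof.* Define
$$u=h_y-h_{y'},\qquad z=w_y-w_{y'},\qquad r_j=v_{yj}-v_{y'j},\qquad s_i=v_{iy}-v_{iy'}.$$
Then
$$m:=\langle u,z\rangle=r_y-r_{y'}=s_y-s_{y'}.$$
Write $\|s\|_*^2=\sum_in_i\kappa_is_i^2$ and $\bar n=\max(n_y,n_{y'})$.

*First-order conditions.* Any row can be moved in direction $r$, and any column in direction $s$. Stationarity gives, for all $i$ and all $j$ respectively,
$$\kappa_i\sum_j\psi'(v_{ij})r_j=r_i,\qquad \sum_in_i\kappa_i\psi'(v_{ij})s_i=n_js_j .$$
Subtract the equations for $y'$ from those for $y$. Since $\psi''\ge e^{-\alpha}$ on $[-\alpha,\alpha]$,
$$
\kappa_y\|r\|_2^2\le e^\alpha m,\qquad \|s\|_*^2\le e^\alpha(n_ys_y-n_{y'}s_{y'}). \tag{9}
$$

If (a) fails, both classes are classified correctly, so $s_y\ge0\ge s_{y'}$. These cannot both vanish, because ties are broken in a fixed order. If (b) fails, then $n_y=n_{y'}$ and $(r,s)\ne0$, and the second bound in (9) equals $e^\alpha\bar nm$. In either case,
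$$m>0,\qquad \|s\|_*^2\le e^\alpha\bar nm.\tag{10}$$

*Second-order condition.* Let $\theta=\sqrt{n_k\kappa_k/(\bar n\kappa_y)}$. Add $\eta(u,\,a_y-a_{y'})$ to $(h_k,a_k)$, and add $\eta\theta(z,\,b_y-b_{y'})$ to $(w_k,b_k)$. Then $v_{ij}$ changes by
$$\eta\big(\mathbf 1_{i=k}\,r_j+\theta\,\mathbf 1_{j=k}\,s_i\big)+\eta^2\theta m\,\mathbf 1_{i=j=k}.$$
The second derivative of $\mathcal L$ at $\eta=0$ is nonnegative. Since $k$ is flat, this yields
$$
2\theta mn_k\big(1-\kappa_k\psi'(v_{kk})\big)\le e^\alpha\big(n_k\kappa_k\|r\|_2^2+\theta^2\|s\|_*^2+2\theta n_k\kappa_kr_ks_k\big).
$$

On the left, $1-\kappa_k\psi'(v_{kk})\ge2-e^\alpha\ge e^{-2\alpha}$. On the right, $|r_k|\le\alpha\|r\|_2$, so the third term is at most $\alpha$ times the sum of the first two. By (9) and (10), each of the first two is at most $e^\alpha\theta^2\bar nm$.

Dividing by $2\theta m$ gives $n_k\le e^{5\alpha}\theta\bar n$. Squaring gives $n_k/\kappa_k\le e^{10\alpha}\bar n/\kappa_y$, which contradicts the hypothesis. ∎

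*Proof of Theorem 4.* Take $\alpha=\delta/15$, so that $e^{10\alpha}<1+\delta$. Let $H$ be the set of classes that are not light. With $C=225C_0$, Lemma 8 gives $|H|\le K$. One of the $K+1$ classes of highest priority is therefore light, and Lemma 9 applies. ∎

### A.6 Proof of Theorem 5

Implied constants depend only on $c_0,\epsilon_{\rm in},\epsilon_{\rm out}$. Fix $\alpha\le1/10$ with $e^{10\alpha}<\epsilon_{\rm out}/\epsilon_{\rm in}$. For large $C'$, inequalities (7) and (8) hold, and $S$ contains a light class. We show that every class outside $S$ is flat.

Let $v_i$ denote row $i$, and put $F_i=\sum_j\psi(v_{ij})$. By (7) and (8), $\kappa_iF_i-v_{ii}\le O(1)$. Since $\psi(v)=e^v-1-v$, we also have $v_{ii}\le\kappa_iF_i/2+O(1)$. Hence $F_i=O(1)$, and so $\|v_i\|_2=O(1)$ for every $i$.

As $v_{ii}=O(1)$, implication (6) gives $v_{ii}\le\kappa_iF_i/2+O(\tau_i)$, where $\sum_i\tau_i=O(d)$. Combined with $\mathcal L\le0$, this yields $\sum_iF_i=O(d)$. Some $o\in S$ therefore has $F_o=O(d/|S|)$.

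For $y\notin S$, exchange all parameters of classes $y$ and $o$. This preserves the trace of $v$ and every other $F_i$, so it changes $\mathcal L$ by $(\kappa_y-\kappa_o)(F_o-F_y)$. Since $\kappa_y>\kappa_o$, global optimality forces $F_y\le F_o$. Thus
$$\|v_y\|_2=O\big(\sqrt{d/|S|}\big).$$
To bound column $y$, apply stationarity of row $y$ in the feasible direction $v_i-v_y$, followed by Cauchy–Schwarz:
$$
|v_{iy}-v_{yy}|=\kappa_y\Big|\sum_j\psi'(v_{yj})(v_{ij}-v_{yj})\Big|=O\big(\sqrt{d/|S|}\big).
$$
For large $C'$, every $y\notin S$ is flat, and Lemma 9(b) merges them all.

On these classes the optimal defer coordinate is
$$v_\perp=\log\Big(1+\frac{1-c_0-\epsilon_{\rm out}}{c_0\epsilon_{\rm out}}\Big),$$
a positive constant. For large $C'$ it exceeds every entry of $v_y$, so the system defers. ∎

### A.7 Proof of Theorem 6

The function $8q^2\log(1/q)$ increases on $(0,1/2]$, and exceeds $1.004$ at $q=0.52/1.52$. Also, $M(\kappa):=\sup_v[v-\kappa\psi(v)]$ increases to $\log(1/q)/(1-q)$ as $\kappa\downarrow q$. We can thus fix $\alpha\le1/10$ and $\bar\kappa\in(q,2q]$, depending only on $c_0$, such that
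$$
M(\kappa_0)-5\alpha>\frac{e^{2\alpha}}{8q^2(1-q)}\qquad\text{for all }\kappa_0\in[q,\bar\kappa]. \tag{11}
$$

By Lemma 8, it suffices to show that any two light classes $y,y'$ are merged. Suppose not, and use the notation from the proof of Lemma 9. The derivation of (9) did not involve the class $k$. It gives $m>0$ and
$$\|r\|_2^2\le e^\alpha m/\kappa_0,\qquad\|s\|_2^2\le e^\alpha m/\kappa_0 .$$

*Freeing a coordinate.* Replace each $h_i$ by $h'_i=h_i-s_iu/m$, which is Wedderburn's rank reduction [18]. Since $s_i=\langle h_i,z\rangle+b_y-b_{y'}$, we have $\langle h'_i,z\rangle=b_{y'}-b_y$ for all $i$. The new embeddings lie in an affine hyperplane. After adjusting the biases, the matrix $v'=v-sr^\top/m$ can therefore be represented with width $d-1$.

Along the segment from $h$ to $h'$, the derivative of $\mathcal L$ vanishes at $h$. Moreover, $\psi''\le1/(4q(1-q))$ everywhere. Taylor's theorem gives
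$$
\mathcal L(v')-\mathcal L(v)\le\frac{\kappa_0\|s\|_2^2\|r\|_2^2}{8q(1-q)m^2}\le\frac{e^{2\alpha}}{8q^2(1-q)} .
$$

*Spending it on one class.* Since $y$ is light and $\kappa_0>1/3$,
$$|v'_{yy}|\le\alpha+\alpha\|r\|_2\|s\|_2/m\le5\alpha .$$
The spare coordinate lets us change the entry $(y,y)$ arbitrarily while leaving all others fixed. This entry currently contributes $\kappa_0\psi(v'_{yy})-v'_{yy}\ge-5\alpha$ to $\mathcal L$, and its contribution can be brought arbitrarily close to $-M(\kappa_0)$. By (11), the resulting width-$d$ model has smaller loss than $v$. This contradicts global optimality. ∎
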